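\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Kc}{\mc{K}_c(\R^d)}

\begin{document}

\title{Optimal rates for adaptive Galerkin optimization over convex and compact subsets of $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rieger proved that minimizers computed in nested spaces of polytopes with
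prescribed facet normals converge to minimizers over all compact convex sets.
We show that choosing the normals from the previous discrete minimizer gives
convergence at an optimal rate. With $N$ normals and under a growth condition of
order $q$, the residual is of order $N^{-2q/((2q-1)(d-1))}$. No deterministic
adaptive choice of nested spaces does better, and normals fixed in advance
cannot beat $N^{-1/(d-1)}$. The proof rests on a stable form of Dudley's
theorem: for every convex set $K$ in the unit ball, there are $O(\delta^{1-d})$
normals with which all convex sets $C$ in that ball are approximated with error
$O(\delta^2+\delta\sqrt{\dist_H(C,K)})$.
\end{abstract}

{\small\noindent{\bf Keywords:}
Set optimization, adaptive Galerkin methods, polytopes, convergence rates.}

\section{Introduction}

When the solution of a partial differential equation is not smooth, finite
element methods are accelerated by refining the mesh in response to the
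computed approximations, and suitable feedback loops are known to converge at
the best possible rate \cite{BDD}. We prove a result of this kind for
optimization in the space $\Kc$ of nonempty compact convex subsets of $\R^d$.

\medskip

Our starting point is the work of Rieger \cite{Rieger:21}, who discretizes such
problems in spaces $\mc{G}_A$ of polytopes whose facet normals are among the $N$
rows of a matrix $A$. These spaces have a polyhedral cone of coordinates, in
which inclusions become box constraints. His main theorem states that discrete
minimizers converge to exact ones. It gives no rate, and the underlying
approximation estimates are of order $N^{-1/(d-1)}$ at best. The recent
counterpart \cite{Rieger:26} for vertex representations also fixes the
directions in advance. A single given body can be approximated to order
$N^{-2/(d-1)}$ by the theorems of Dudley \cite{Dudley} and of Bronshtein and
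Ivanov \cite{BI}, and there are adaptive algorithms for this task, see
\cite{Kamenev} and, for recent work, \cite{Alshahrani}. However, they query the
body which is being approximated, and an unknown minimizer cannot be queried.
The adaptive method of Mirebeau \cite{Mirebeau} for convex functions selects
constraints on a fixed grid.

In Section \ref{spacesec}, we construct from a reference set $K$ in the unit
ball a matrix $A$ with $O(\delta^{1-d})$ rows such that the projector $P_A$ onto
$\mc{G}_A$ satisfies
\[\dist_H(P_A(C),C)\le c\,\delta\big(\delta+\sqrt{\dist_H(C,K)}\big)\]
for all $C\in\Kc$ in the unit ball. For $C=K$ this is Dudley's bound, and far
from $K$ it is Rieger's. When $K$ is the ball, it is sharp at all distances in
between. Treating each dyadic distance separately would multiply the number of
rows by $\log(1/\delta)$, and most of the work goes into avoiding this factor.

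In Section \ref{optsec}, we take the latest discrete minimizer as the reference
set. The resulting spaces are nested, and Rieger's conclusion holds under his
hypotheses on the problem. For Lipschitz data with growth of order $q\ge1$, the
residual and the distance to the set of minimizers are of order
\[N^{-\frac{2q}{(2q-1)(d-1)}}\qquad\text{and}\qquad N^{-\frac{2}{(2q-1)(d-1)}},\]
respectively. For $q=1$, the unknown minimizer is thus found at Dudley's rate.
If the minimizer is unique, or if all constraints are inclusions, one scheme
achieves these rates for all $q$ without knowing the growth condition, and its
residual is $o(N^{-1/(d-1)})$ even when no such condition holds. We then prove
that the rates are optimal, even for objectives that are convex with respect to
Minkowski addition, and that the residual for normals fixed in advance is in
general not $o(N^{-1/(d-1)})$.

\medskip

Several tools are borrowed. Lemma \ref{stable} is a form of the engulfing
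property known from cap coverings \cite{BL} and from the Monge--Amp\`ere
equation \cite{CG}. Proposition \ref{shapes} follows the principle that a
function is close to a polynomial at most locations and scales
\cite{Dorronsoro}, and it uses the familiar one-third shift of dyadic grids.

\section{The space $\mc{G}_A$ near a reference set}\label{spacesec}

This section leads up to the approximation estimate stated above. Section
\ref{prelim1} fixes the notation. In Section \ref{sectionsec}, we study the
sections of a convex function, and in Section \ref{shapesec}, we show that their
shape rarely changes with their height. This allows us to pierce the sections of
all heights with one small set in Section \ref{piercesec}. In Section
\ref{approxsec}, we turn this set into facet normals.

\subsection{Setting and preliminaries}\label{prelim1}

Let $d\ge2$, $n:=d-1$ and $\N:=\{0,1,\ldots\}$. The letter $c$ denotes positive
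constants which depend only on $d$ and may change from line to line. We write
$\|\cdot\|$ for the Euclidean norm, $B^n$ and $B^d$ for the closed unit balls,
and $X\preceq Y$ if $Y-X$ is positive semidefinite. For compact convex sets, let
\[\sigma_C(z):=\max_{x\in C}z^Tx,\quad\|C\|:=\max_{x\in C}\|x\|,\quad
\dist(C,\tilde C):=\max_{x\in C}\min_{\tilde x\in\tilde C}\|x-\tilde x\|.\]
The Hausdorff distance $\dist_H(C,\tilde C)$ equals the maximum of
$|\sigma_C-\sigma_{\tilde C}|$ on the unit sphere $S^{d-1}$. By Blaschke's
theorem, $\mc{K}_R:=\{C\in\Kc:\|C\|\le R\}$ is compact.

All matrices $A\in\R^{N\times d}$ have pairwise distinct unit rows
$a_1^T,\ldots,a_N^T$. The space $\mc{G}_A$ consists of the nonempty bounded sets
$\{x:Ax\le b\}$ with $b\in\R^N$. It is closed in $\Kc$, see
\cite[Section 2.4]{Rieger:21}. We put
\[P_A(C):=\{x\in\R^d:a_i^Tx\le\sigma_C(a_i),\ i=1,\ldots,N\}.\]
This set contains $C$, increases with $C$, and equals $C$ if $C\in\mc{G}_A$.
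Adding rows to $A$ enlarges $\mc{G}_A$ and shrinks $P_A(C)$.

\medskip

The next two facts are due to John and to Minkowski and Radon, see
\cite{Schneider}.

\begin{lemma}\label{John}
Let $S\subset\R^n$ be compact and convex with nonempty interior.
\begin{itemize}
\item[a)] If $S=-S$, there is a matrix $T$ with $TB^n\subset S\subset\sqrt n\,TB^n$.
\item[b)] The set $S$ contains a translate of $\frac1{n+1}(S-S)$.
\end{itemize}
\end{lemma}

For a convex function $g:\R^n\to\R$ with conjugate $g^*$ and for $t\ge0$, we set
\[\Gamma_g(u,y):=g^*(u)+g(y)-u^Ty\ge0,\qquad
S_g(y,t):=\{u:\Gamma_g(u,y)\le t\}.\]
The compact convex set $S_g(y,t)$ is the $t$-subdifferential of $g$ at $y$, and
we call it a section of height $t$. The following facts can be found in
Chapters X and XI of \cite{HUL}.

\begin{lemma}\label{convana}
Let $g,h:\R^n\to\R$ be convex.
\begin{itemize}
\item[a)] The conjugate of $h+\frac12\|\cdot\|^2$ is finite and has a
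$1$-Lipschitz gradient.
\item[b)] We have $S_{g+h}(y,t)=\bigcup_{s\in[0,t]}\big(S_g(y,s)+S_h(y,t-s)\big)$.
\end{itemize}
\end{lemma}

Two seminorms on $\R^n$ are called $\lambda$-equivalent, written
$v\sim_\lambda w$, if $v\le\lambda w$ and $w\le\lambda v$. A family of norms is
called separated if no two distinct members are $2$-equivalent.

\begin{lemma}\label{packing}
The number of members of a separated family which are $\lambda$-equivalent to a
given norm is bounded in terms of $n$ and $\lambda$.
\end{lemma}

\begin{proof}
By Lemma \ref{John}a and a linear change of variables, we may assume that the
given norm is $\sqrt n$-equivalent to $\|\cdot\|$. On the unit sphere, the
logarithms of the members in question are then bounded and Lipschitz with
constants depending only on $n$ and $\lambda$. Their mutual uniform distances
exceed $\log2$, so the Arzel\`a--Ascoli theorem gives the claim.
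\end{proof}

\subsection{Sections of convex functions}\label{sectionsec}

Here and in Section \ref{shapesec}, the function $g:\R^n\to\R$ is convex with a
Lipschitz gradient. We describe the shape of its sections by the rescaled widths
\[w^g_{y,j}:=2^j\sigma_{S-S},\quad\text{where }S=S_g(y,4^{-j})\text{ and }j\in\N,\]
and we omit $g$ from the notation when it is clear from the context.

Sections depend on their height and their base point in a controlled way.

\begin{lemma}\label{stable}
Let $y,y'\in\R^n$ and $j\in\N$.
\begin{itemize}
\item[a)] For $t>0$ and $\lambda\ge1$, we have
$S(y,\lambda t)\subset\nabla g(y)+\lambda(S(y,t)-\nabla g(y))$.
\item[b)] If $w_{y,j}(y'-y)\le2^{-j-1}$, then $w_{y,j}\sim_2w_{y',j}$ and
\[S(y,s)\subset S(y',2s),\quad S(y',s)\subset S(y,2s)\quad\forall\,s\ge4^{-j}.\]
\end{itemize}
\end{lemma}

\begin{proof}
Part a) holds because $\Gamma(\cdot,y)$ is convex and vanishes at
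$u_0:=\nabla g(y)$. For b), put $t:=4^{-j}$ and $z:=y'-y$. If $g^*(u)<\infty$,
then the hypothesis and a) give
$|z^T(u-u_0)|\le\frac12\max\{t,\Gamma(u,y)\}$. Moreover,
\[\Gamma(u,y')=\Gamma(u,y)-z^T(u-u_0)+\Gamma(u_0,y').\]
The choice $u=\nabla g(y')$ shows that $\Gamma(u_0,y')\le t/2$. Hence
\[\Gamma(u,y)-\tfrac12\max\{t,\Gamma(u,y)\}\le\Gamma(u,y')
\le2\max\{t,\Gamma(u,y)\}.\]
This yields both inclusions. Together with a), they imply
$w_{y,j}\sim_2w_{y',j}$.
\end{proof}

The shape of a section can be read off from a mean value of the Hessian.

\begin{lemma}\label{Hessian}
Let $M$ be positive definite, let $E:=\{z:z^TMz\le4^{-j}\}$, and assume that the
mean $H$ of $\nabla^2g$ over $y+E$ satisfies
$\lambda^{-1}M\preceq H\preceq\lambda M$. Then
$w_{y,j}\sim_{\lambda'}\|M^{1/2}\cdot\|$, where $\lambda'$ depends only on $n$
and $\lambda$.
\end{lemma}

\begin{proof}
With $T:=2^{-j}M^{-1/2}$, consider
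\[\beta(z):=4^j\big(g(y+Tz)-g(y)-\nabla g(y)^TTz\big).\]
The set $S:=S_\beta(0,1)=4^jT(S_g(y,4^{-j})-\nabla g(y))$ contains $0$, and
$w:=\sigma_{S-S}$ satisfies $w(e)=w^g_{y,j}(M^{-1/2}e)$. We have to bound $w(e)$
from both sides for $\|e\|=1$. Let $\langle\cdot\rangle$ denote the mean over
$z\in S^{n-1}$. By the divergence theorem,
\[\tilde H:=M^{-1/2}HM^{-1/2}=n\langle\nabla\beta(z)z^T\rangle,\]
so the function $r(z):=1+z^T\nabla\beta(z)$ has mean $1+\tr\tilde H/n$.

If $u\in S$, then $\max\{u^Tz,0\}\le1+\beta(z)\le r(z)$. Taking means, we obtain
$\|u\|\le c(n+\tr\tilde H)$, and hence $w(e)\le c(n+\tr\tilde H)$.

On the other hand, we have
$\beta^*(\nabla\beta(z))=z^T\nabla\beta(z)-\beta(z)\le r(z)$ and $r(z)\ge1$. By
Lemma \ref{stable}a, it follows that $\nabla\beta(z)\in r(z)S$. Therefore
\[e^T\tilde He\le n\langle|e^T\nabla\beta(z)|\rangle\le(n+\tr\tilde H)\,w(e).\]
Since $\lambda^{-1}I\preceq\tilde H\preceq\lambda I$, the proof is complete.
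\end{proof}

\subsection{The number of shapes}\label{shapesec}

The essential feature of the next estimate is that it does not depend on the
number of heights.

\begin{proposition}\label{shapes}
Let $J,\ell\in\N$ with $\ell\ge1$, and let
$4^{-\ell}I\preceq\nabla^2g\preceq2I$ almost everywhere. Then there is a
measurable function $\nu:[-3,3]^n\to\N$ with $\int\nu\le c\ell^2$ and the
following property. For every $y\in[-3,3]^n$, there is a list of at most
$\nu(y)$ norms such that each of $w_{y,0},\ldots,w_{y,J}$ is $c$-equivalent to a
norm from the list.
\end{proposition}

\begin{proof}
As $g$ is strongly convex, its conjugate is finite, and all $w_{y,j}$ are norms.
For positive definite $X$ and $Y$, let
\[\Delta(X,Y):=\tr(Y^{-1}X)-n-\log\det X+\log\det Y.\]
This function is convex in $X$, and it is the sum of $\xi-1-\log\xi$ over the
eigenvalues $\xi$ of $Y^{-1}X$. Hence $\Delta\ge0$, and
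\begin{equation}\label{comparable}
\Delta(X,Y)\le4^n\quad\Longrightarrow\quad c^{-1}Y\preceq X\preceq cY.
\end{equation}

\emph{Step 1: Martingales.} For $\alpha\in\{0,\frac13\}^n$ and $i\in\N$, divide
$Q^\alpha:=\alpha+[-4,4)^n$ into half-open cubes of side $2^{-i}$, which we call
cubes of level $i$. Let $M^\alpha_i(y)$ be the mean of $\nabla^2g$ over the cube
of level $i$ containing $y$. Then $(M_i^\alpha)_i$ is a martingale on $Q^\alpha$
with $4^{-\ell}I\preceq M^\alpha_i\preceq2I$. If $\tau_0\le\tau_1\le\ldots$ are
bounded stopping times, optional sampling shows that
$\tr((M^\alpha_{\tau_r})^{-1}M^\alpha_{\tau_{r+1}})-n$ has integral zero. The
logarithms telescope, so
\begin{equation}\label{telescope}
\sum_r\int_{Q^\alpha}\Delta(M^\alpha_{\tau_{r+1}},M^\alpha_{\tau_r})
\le8^nn\log(2\cdot4^\ell)\le c\ell.
\end{equation}
We apply this with $\tau_0:=0$ and
\[\tau_{r+1}:=\min\big(\{i>\tau_r:\Delta(M^\alpha_i,M^\alpha_{\tau_r})>1\}
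\cup\{J\}\big).\]
The number $\nu^\alpha(y)$ of indices $r$ with
$\Delta(M^\alpha_{\tau_{r+1}},M^\alpha_{\tau_r})>1$ at $y$ satisfies
$\int\nu^\alpha\le c\ell$. By construction, for every $i\le J$ there is
$r\le\nu^\alpha(y)$ with
\begin{equation}\label{stopped}
\Delta(M^\alpha_i(y),M^\alpha_{\tau_r}(y))\le1.
\end{equation}

\emph{Step 2: Exceptional heights.} Let $p$ be the least integer with
$2^p\ge4\sqrt n$. For $\ell+4\le j\le J$, put $i:=j-\ell-4$ and
$E:=\{z:z^TM^\alpha_i(y)z\le4^{-j}\}$. Then
\begin{equation}\label{ellipsoid}
2^{-j-1}B^n\subset E\subset2^{-i-4}B^n.
\end{equation}
We call $y$ central for $(\alpha,j)$ if its distance from the boundary of its
cube of level $i$ is at least $2^{-i}/6$. In this case, $y+2E$ lies in that
cube, and we let $\theta^\alpha_j(y)$ be the mean of
$\Delta(M^\alpha_{j+p},M^\alpha_i)$ over $y+2E$. Otherwise, we put
$\theta^\alpha_j(y):=0$. Since $E$ is the same for all $y$ in a cube of level
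$i$, Fubini's theorem gives
\[\int_{Q^\alpha}\theta^\alpha_j
\le\int_{Q^\alpha}\Delta(M^\alpha_{j+p},M^\alpha_{j-\ell-4}).\]
We split the indices $j$ into residue classes modulo $\ell+4+p$ and apply
\eqref{telescope} with constant stopping times to each class. This yields
$\sum_j\int\theta^\alpha_j\le c\ell^2$.

Call $j\le J$ exceptional at $y$ if $j<\ell+4$, or if $\theta^\alpha_j(y)>1$ for
some $\alpha$. The number $\nu'(y)$ of exceptional indices satisfies
$\int_{[-3,3]^n}\nu'\le c\ell^2$.

\medskip

\emph{Step 3: The other heights.} Let $j\le J$ not be exceptional at
$y\in[-3,3]^n$, and let $i=j-\ell-4$. The sets $2^{-i}\Z$ and $\frac13+2^{-i}\Z$
have distance $2^{-i}/3$, so we can choose $\alpha$ coordinate by coordinate such
that $y$ is central for $(\alpha,j)$. Put $M:=M^\alpha_i(y)$, and let $H_-$ and
$H_+$ be the means of $M^\alpha_{j+p}$ over $y+\frac12E$ and $y+2E$. Since
$\theta_j^\alpha(y)\le1$, Jensen's inequality gives $\Delta(H_\pm,M)\le4^n$.

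Cubes of level $j+p$ have diameter at most $2^{-j-2}$. By \eqref{ellipsoid},
those which meet $y+\frac12E$ lie in $y+E$, and those which meet $y+E$ lie in
$y+2E$. On each of them, $M^\alpha_{j+p}$ and $\nabla^2g$ have the same integral.
Thus the mean $H$ of $\nabla^2g$ over $y+E$ satisfies
\[2^{-n}H_-\preceq H\preceq2^nH_+.\]
By \eqref{comparable} and Lemma \ref{Hessian}, we have
$w_{y,j}\sim_c\|M^{1/2}\cdot\|$. By \eqref{comparable} and \eqref{stopped}, it
follows that $w_{y,j}\sim_c\|M^\alpha_{\tau_r}(y)^{1/2}\cdot\|$ for some
$r\le\nu^\alpha(y)$.

Our list consists of the latter norms for all $\alpha$ and $r\le\nu^\alpha(y)$,
and of the norms $w_{y,j}$ with exceptional $j$. So we can take
$\nu:=\nu'+\sum_\alpha(1+\nu^\alpha)$.
\end{proof}

\subsection{Piercing the sections of all heights}\label{piercesec}

Now let $h:\R^n\to\R$ be convex and $1$-Lipschitz, and let
$g:=(h+\frac12\|\cdot\|^2)^*$. For $u_0=\nabla g(y)$, the vector $y-u_0$ is a
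subgradient of $h$ at $u_0$. Hence $\|y-u_0\|\le1$ and
\begin{equation}\label{gap}
\Gamma(u,y)=h(u)-h(u_0)-(y-u_0)^T(u-u_0)+\tfrac12\|u-u_0\|^2.
\end{equation}
The sum of the first three terms lies between $0$ and $2\|u-u_0\|$. For
$t\in(0,1]$ and $j\in\N$, it follows that
\begin{equation}\label{sizes}
u_0+\tfrac t3B^n\subset S(y,t)\subset u_0+\sqrt{2t}\,B^n,\qquad
\tfrac23\,2^{-j}\|\cdot\|\le w_{y,j}\le3\|\cdot\|.
\end{equation}

In the following construction, sections of similar shape share one lattice,
whatever their heights are.

\begin{proposition}\label{pierce}
For every $J\in\N$, there is a set $U\subset\R^n$ with $\#U\le c2^{Jn}$ and the
following property. If $y\in[-2,2]^n$ and $j\in\{0,\ldots,J\}$, then $U$ meets
every translate of $2^{j-J}S(y,4^{-j})$ which is contained in $S(y,4^{-j})$.
\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} For $j\le J$, choose a finite set
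$Y_j\subset[-2,2]^n$ such that every point of this cube is within $2^{-j}/6$ of
$Y_j$. Let $\mc{I}:=\{(y,j):j\le J,\ y\in Y_j\}$, and let $\mc{W}$ be a maximal
separated subfamily of $\{w_{y,j}:(y,j)\in\mc{I}\}$. The sets
\[\mc{I}_w:=\{(y,j)\in\mc{I}:w_{y,j}\sim_2w\},\quad w\in\mc{W},\]
cover $\mc{I}$. Let $T_w$ be the matrix which Lemma \ref{John}a provides for the
body with support function $w$, and define
\[\Lambda_w:=\frac{2^{-J-2}}{(n+1)\sqrt n}T_w\Z^n,\quad
U_w:=\Lambda_w\cap\bigcup_{(y,j)\in\mc{I}_w}S(y,2\cdot4^{-j}),\quad
U:=\bigcup_{w\in\mc{W}}U_w.\]

Let $S'\subset S(y,4^{-j})$ be a translate as in the statement. Choose
$y'\in Y_j$ with $\|y-y'\|\le2^{-j}/6$ and $w$ with $(y',j)\in\mc{I}_w$. By
\eqref{sizes} and Lemma \ref{stable}b, we have $S'\subset S(y',2\cdot4^{-j})$ and
$\sigma_{S'-S'}=2^{-J}w_{y,j}\ge2^{-J-2}w$. By Lemma \ref{John}b, the set $S'$
contains a translate of $\frac{2^{-J-2}}{n+1}T_wB^n$. Hence it contains a point
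of $\Lambda_w$, and this point belongs to $U_w$.

\medskip

\emph{Step 2: The cost of one shape.} Fix $w\in\mc{W}$, and put
\[\mu_w:=\min_{\|z\|=1}w(z),\quad D(y,j):=\{y':w(y'-y)\le2^{-j-2}\},\quad
\Omega_w:=\bigcup_{(y,j)\in\mc{I}_w}D(y,j).\]
If $(y,j)\in\mc{I}_w$ and $y'\in D(y,j)$, then $w_{y,j}(y'-y)\le2^{-j-1}$. Thus
Lemma \ref{stable}b applies and gives $w_{y',j}\sim_4w$, and \eqref{sizes} gives
$\Omega_w\subset[-3,3]^n$. The unit ball of $w$ contains $\frac13B^n$ and a
vector of length $1/\mu_w$, so
\begin{equation}\label{volume}
2^{-jn}\le c\mu_w\vol D(y,j).
\end{equation}
Go through $\mc{I}_w$ in the order of increasing $j$, and select a pair if its
set $D(y,j)$ is disjoint from those selected before. For every
$(y,j)\in\mc{I}_w$, there are a selected pair $(\bar y,\bar\jmath)$ with
$\bar\jmath\le j$ and a point $y'\in D(y,j)\cap D(\bar y,\bar\jmath)$. Two
applications of Lemma \ref{stable}b yield
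\[S(y,2\cdot4^{-j})\subset S(y',4\cdot4^{-\bar\jmath})
\subset S(\bar y,8\cdot4^{-\bar\jmath}).\]
By Lemma \ref{stable}a, the last set lies in a translate of
$16\sqrt n\,2^{-\bar\jmath}T_wB^n$. Since $\bar\jmath\le J$, it contains at most
$c2^{(J-\bar\jmath)n}$ points of $\Lambda_w$. Summing over the selected pairs and
using \eqref{volume}, we find
\begin{equation}\label{oneshape}
\#U_w\le c2^{Jn}\mu_w\vol\Omega_w.
\end{equation}

\emph{Step 3: Summation.} By \eqref{sizes}, the families
\[\mc{W}_\ell:=\{w\in\mc{W}:3\cdot2^{-\ell}<\mu_w\le6\cdot2^{-\ell}\},\quad\ell\ge1,\]
partition $\mc{W}$. By Lemma \ref{convana}a, Proposition \ref{shapes} applies to
$g_\ell:=g+\frac12 4^{-\ell}\|\cdot\|^2$, and it provides a function $\nu_\ell$.
Let $w\in\mc{W}_\ell$ and $y\in\Omega_w$. There is $j\le J$ with
$w^g_{y,j}\sim_4w$. The sections of height $t$ of the added quadratic function
are balls of radius $2^{-\ell}\sqrt{2t}$, so Lemma \ref{convana}b shows that
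\[w^g_{y,j}\le w^{g_\ell}_{y,j}\le w^g_{y,j}+3\cdot2^{-\ell}\|\cdot\|
\le5w^g_{y,j}.\]
Hence $w$ is $c$-equivalent to one of the at most $\nu_\ell(y)$ norms listed at
$y$. By Lemma \ref{packing}, the point $y$ lies in at most $c\nu_\ell(y)$ of the
sets $\Omega_w$ with $w\in\mc{W}_\ell$. Integration gives
$\sum_{w\in\mc{W}_\ell}\vol\Omega_w\le c\ell^2$, and \eqref{oneshape} implies
\[\#U\le c2^{Jn}\sum_{\ell\ge1}2^{-\ell}\ell^2\le c2^{Jn}.\qedhere\]
\end{proof}

\subsection{Approximation properties}\label{approxsec}

We are ready to prove the stable form of Dudley's theorem. Let
$c_1:=128\sqrt{2+\sqrt n}$.

\begin{theorem}\label{approx}
Let $R>0$, $K\in\mc{K}_R$ and $\delta=2^{-J}$ with $J\in\N$. There is a matrix
$A=A(K,R,\delta)$ with at most $c\delta^{-n}$ rows and the following properties.
\begin{itemize}
\item[a)] For all $C\in\Kc$, we have $\dist_H(P_A(C),C)\le2\delta\|C\|$.
\item[b)] For all $C\in\mc{K}_R$, we have
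\[\dist_H(P_A(C),C)\le c_1\delta\big(\delta R+\sqrt{R\dist_H(C,K)}\big).\]
\end{itemize}
\end{theorem}

\begin{proof}
By scaling, we may assume that $R=1$. Consider the $2d$ affine isometries
$\iota:\R^n\to\R^d$ which insert a coordinate $1$ or $-1$. For each of them, let
$U_\iota$ be the union of the grid $\frac{\delta}{\sqrt n}\Z^n\cap[-2,2]^n$ and
the set which Proposition \ref{pierce} provides for $h=\sigma_K\circ\iota$. The
rows of $A$ are the vectors $\iota(u)/\|\iota(u)\|$ for all $\iota$ and
$u\in U_\iota$.

Let $x\in P_A(C)\setminus C$, let $x_0$ be its nearest point in $C$, and write
$x-x_0=ev$ with $e>0$ and $\|v\|=1$. There are $\iota$ and $u_0\in[-1,1]^n$ with
$v=\iota(u_0)/\|\iota(u_0)\|$. The function
\[\xi(u):=\sigma_C(\iota(u))-x_0^T\iota(u)\]
is nonnegative and $2\|C\|$-Lipschitz, and $\xi(u_0)=0$. For $u\in U_\iota$, we
have $ev^T\iota(u)\le\xi(u)$, because $x\in P_A(C)$. Since
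$v^T\iota(u)\ge1-\|u-u_0\|$, we obtain
\begin{equation}\label{cut}
e\le2\xi(u)\quad\forall\,u\in U_\iota\text{ with }\|u-u_0\|\le\tfrac12.
\end{equation}
The grid contains a point within $\delta/2$ of $u_0$, which proves a).

\medskip

Now let $\|C\|\le1$. Let $x_0'$ arise from $x_0$ by deleting the coordinate which
$\iota$ inserts. It is a subgradient of $\sigma_C\circ\iota$ at $u_0$, and
$y:=u_0+x_0'\in[-2,2]^n$. Let $\Gamma_C$ and $\Gamma_K$ be the functions
$\Gamma(\cdot,y)$ from Section \ref{piercesec} for $h=\sigma_C\circ\iota$ and
$h=\sigma_K\circ\iota$. By \eqref{gap},
\[\Gamma_C(u)=\xi(u)+\tfrac12\|u-u_0\|^2.\]
Each of the two functions equals $h(u)+\frac12\|u\|^2-y^Tu$ minus the minimum of
this expression, which is attained in $y+B^n$. On $y+3B^n$, we have
$\|\iota(u)\|\le4+2\sqrt n$, and therefore
\[|\Gamma_C-\Gamma_K|\le s:=(8+4\sqrt n)\dist_H(C,K)\quad\text{on }y+3B^n.\]
If $s>1$, then b) follows from a). Otherwise, let $j$ be the largest index in
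$\{0,\ldots,J\}$ with $t:=4^{-j}\ge s$, so that $\sqrt t\le\delta+2\sqrt s$. By
\eqref{sizes}, the section $S:=\{\Gamma_K\le t\}$ lies in $y+3B^n$. It contains
$u_0$, and $\Gamma_C\le2t$ on $S$. By Proposition \ref{pierce}, there is
\[u\in U_\iota\cap\big(u_0+2^{j-J}(S-u_0)\big).\]
As $\Gamma_C$ is convex and vanishes at $u_0$, we have
$\Gamma_C(u)\le2^{j-J}\cdot2t=2\delta\sqrt t$. If $\delta\sqrt t\le\frac1{16}$,
then $\|u-u_0\|\le\frac12$, and \eqref{cut} gives $e\le4\delta\sqrt t$. If not,
a) gives $e\le2\le32\delta\sqrt t$. In both cases,
$e\le32\delta(\delta+2\sqrt s)$, which proves b).
\end{proof}

The same directions serve for the inner approximations studied in
\cite{Rieger:26}.

\begin{corollary}
Theorem \ref{approx} remains true if $P_A(C)$ is replaced with
$\conv\{x_1,\ldots,x_N\}$, where $x_i$ is any maximizer of $a_i^Tx$ over $C$.
\end{corollary}

\begin{proof}
Let $R=1$ and $v\in S^{d-1}$, let $x_0$ maximize $v^Tx$ over $C$, and define
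$\iota$, $u_0$, $\xi$ and $s$ as above. For $u\in U_\iota$, let $x_u$ be the
chosen maximizer. Since $(x_u-x_0)^T\iota(u)\ge0$ and
$\iota(2u-u_0)=2\iota(u)-\iota(u_0)$, we have
\[\sigma_C(v)-v^Tx_u\le(x_0-x_u)^T\iota(u_0)\le\xi(2u-u_0).\]
A grid point gives a), and hence b) if $J=0$ or $s>1$. Otherwise, we repeat the
above choice of $u$ with the largest $j\le J-1$ such that $t=4^{-j}\ge s$. Then
$2u-u_0\in u_0+2^{j+1-J}(S-u_0)$, so
$\xi(2u-u_0)\le4\delta\sqrt t\le8\delta(\delta+\sqrt s)$.
\end{proof}

To see the limits of these estimates, we cut a cap from the ball. For
$v\in S^{d-1}$ and $\phi\in(0,1]$, let
\[C_{v,\phi}:=\{x\in B^d:v^Tx\le\cos\phi\},\quad\text{so that}\quad
\dist_H(C_{v,\phi},B^d)=1-\cos\phi\le\phi^2.\]

\begin{lemma}\label{cap}
There is $c_2\in(0,1]$, depending only on $d$, such that every matrix
$A\in\R^{N\times d}$ has the following properties.
\begin{itemize}
\item[a)] The unit vectors which form an angle of at least $c_2N^{-1/n}$ with
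all rows of $A$ make up at least half of the measure of $S^{d-1}$.
\item[b)] Let $0<\theta\le\phi\le1$, and let $v$ form an angle of at least
$\theta$ with all rows of $A$. Then
$(\cos\phi+\phi\theta/2)v\in P_A(C_{v,\phi})$, and
$\dist_H(P,C_{v,\phi})\ge\phi\theta/8$ for all $P\in\mc{G}_A$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) holds because a spherical cap of radius $\theta$ has measure at most
$c\theta^n$. For b), put $C:=C_{v,\phi}$ and
\[x:=(\cos\phi+\sin\phi\tan\theta)v=\frac{\cos(\phi-\theta)}{\cos\theta}v.\]
Let a row $a$ form the angle $\psi\ge\theta$ with $v$. If $\psi\le\phi$, then
$a^Tx\le\cos(\phi-\psi)=\sigma_C(a)$, and otherwise $a^Tx\le1=\sigma_C(a)$. Hence
$x\in P_A(C)$. As $0\in C$, we also have $\lambda v\in P_A(C)$ for
$\lambda:=\cos\phi+\phi\theta/2\le3/2$.

Let $P\in\mc{G}_A$. We may assume that $e:=\dist_H(P,C)\le\frac12$. On the
sphere, we have $\sigma_C\ge\frac12$, and hence $\sigma_P\ge(1-2e)\sigma_C$.
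Therefore $(1-2e)\lambda v\in P_A(P)=P$. This implies
$(1-2e)\lambda\le\cos\phi+e$, so $\phi\theta/2\le4e$.
\end{proof}

With $\theta=c_2N^{-1/n}$, we see that for $K=B^d$ and distances between
$\theta^2/2$ and $1-\cos1$, the order in Theorem \ref{approx}b cannot be
improved, even by a best approximation from a space designed for that distance.

\section{Adaptive Galerkin optimization in $\Kc$}\label{optsec}

We now apply Theorem \ref{approx} to the model problem of \cite{Rieger:21}, which
we recall in Section \ref{prelim2}. The adaptive scheme is set up in Section
\ref{schemesec}, its rates are derived in Section \ref{ratesec}, and Section
\ref{lowersec} shows that they cannot be improved.

\subsection{Preliminaries}\label{prelim2}

Let $\Phi:\Kc\to\R$ be continuous, let $\Psi:\Kc\to(\R^m,\|\cdot\|_\infty)$ be
$L$-Lipschitz with $L\ge1$, and let $\check C,\hat C\in\Kc$. The case $m=0$ is
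allowed. We minimize $\Phi$ over
\[\mc{M}:=\{C\in\Kc:\Psi(C)\le0,\ \check C\subset C\subset\hat C\},\]
which is assumed to be nonempty. Since $\mc{M}$ is compact, the minimum $\Phi^*$
is attained on a nonempty compact set $\mc{M}^*$. For collections of sets, we
write
\[\mc{D}(\mc{A},\mc{B}):=\sup_{C\in\mc{A}}\inf_{\tilde C\in\mc{B}}\dist_H(C,\tilde C),\]
and we omit the braces of singletons. The residual
\[\rho(C):=\max\{\Phi(C)-\Phi^*,\ \Psi(C)_1,\ldots,\Psi(C)_m,\
\dist(\check C,C),\ \dist(C,\hat C)\}\]
measures both suboptimality and infeasibility. It is continuous and nonnegative,
and it vanishes exactly on $\mc{M}^*$. We put $R:=\max\{1,3\|\hat C\|\}$ and
$\kappa:=c_1R$.

\begin{definition}
The problem has growth of order $q\ge1$ with constant $\gamma>0$ if
\begin{equation}\label{growth}
\mc{D}(C,\mc{M}^*)\le\gamma\rho(C)^{1/q}\quad\forall\,C\in\mc{K}_R.
\end{equation}
\end{definition}

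\begin{remark}\label{reach}
Let $M\in\R^{d\times d}$ have spectral radius less than one, and let $V\in\Kc$.
The infinite time reachable set $C^*$, which is approximated in spaces
$\mc{G}_A$ in \cite{EGR}, is the attracting fixed point of $F(C):=MC+V$. Let
$\Phi(C):=\dist_H(C,F(C))$, $m=0$ and $\check C\subset C^*\subset\hat C$. As
$\dist_H(F^j(C),F^{j+1}(C))\le\|M^j\|\Phi(C)$, condition \eqref{growth} holds
with $q=1$ and $\gamma=\sum_{j\ge0}\|M^j\|$.
\end{remark}

\subsection{Adaptive Galerkin sequences}\label{schemesec}

In the terminology of \cite{Rieger:21}, matrices $A_k$ form a nested Galerkin
sequence if each is a submatrix of the next, and if every $C\in\Kc$ is within
$\alpha_k\|C\|$ of $\mc{G}_{A_k}$ for a null sequence $(\alpha_k)$. As in that
paper, we admit lower semicontinuous approximations $\Phi_k:\Kc\to\R$ of $\Phi$,
and we relax the constraint $\Psi\le0$. We use continuous tolerances
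$\eta_k:\Kc\to[0,\infty)$ for this purpose.

\begin{definition}[Adaptive scheme]\label{scheme}
Put $C_{-1}:=\hat C$ and $\delta_k:=2^{-k}$, and repeat the following steps for
$k=0,1,\ldots$
\begin{itemize}
\item[a)] Let $A_k$ consist of the rows of $A(C_{k-1},R,\delta_k)$, of
$A(\hat C,R,\delta_k)$ and, if $k\ge1$, of $A_{k-1}$. Let $N_k$ be the number of
its rows, and put $P_k:=P_{A_k}$.
\item[b)] Choose $C_k\in\mc{M}_k^*:=\argmin_{C\in\mc{M}_k}\Phi_k(C)$, where
\[\mc{M}_k:=\{C\in\mc{G}_{A_k}:\Psi(C)_i\le L\eta_k(C)\ \forall\,i,\
P_k(\check C)\subset C\subset P_k(\hat C)\}.\]
\end{itemize}
\end{definition}

Unless stated otherwise, the tolerances are
\begin{equation}\label{tolerance}
\eta_k(C):=3\kappa^2\delta_k\big(\delta_k+\sqrt{\dist_H(C,C_{k-1})}\big).
\end{equation}
They involve neither $q$ nor $\gamma$, and they play no role if $m=0$.

Whenever $C_{k-1}\in\mc{K}_R$ has been defined, Theorem \ref{approx} gives
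\begin{align}
\dist_H(P_k(C),C)&\le2\delta_k\|C\|&&\forall\,C\in\Kc,\label{first}\\
\dist_H(P_k(C),C)&\le\kappa\delta_k\big(\delta_k+\sqrt{\dist_H(C,C_{k-1})}\big)
&&\forall\,C\in\mc{K}_R,\label{second}\\
\dist_H(P_k(\hat C),\hat C)&\le\kappa\delta_k^2.\label{third}
\end{align}
By \eqref{first}, the closed set $\mc{M}_k$ lies in $\mc{K}_R$. So for any choice
of tolerances, a set $C_k\in\mc{K}_R$ exists as soon as $\mc{M}_k\neq\emptyset$.
Summing the numbers of rows, we find $N_k\le c\delta_k^{-n}$, that is,
\begin{equation}\label{count}
\delta_k\le cN_k^{-1/(d-1)}.
\end{equation}

The tolerances \eqref{tolerance} ensure that no feasible set is lost.

\begin{lemma}\label{feasible}
We have $P_k(C)\in\mc{M}_k$ for all $C\in\mc{M}$ and $k\in\N$. In particular, the
scheme is well-defined, and $(A_k)_{k=0}^\infty$ is a nested Galerkin sequence.
\end{lemma}

\begin{proof}
We proceed by induction on $k$. Let $C\in\mc{M}$ and $e:=\dist_H(P_k(C),C)$. By
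\eqref{second} and the triangle inequality,
\[e\le\kappa\delta_k^2+\kappa\delta_k\sqrt{\dist_H(P_k(C),C_{k-1})}
+\kappa\delta_k\sqrt e.\]
The last term is at most $(e+\kappa^2\delta_k^2)/2$, so $e\le\eta_k(P_k(C))$.
Hence $\Psi(P_k(C))_i\le Le\le L\eta_k(P_k(C))$. The inclusions follow from the
monotonicity of $P_k$, and the Galerkin property follows from \eqref{first}.
\end{proof}

\subsection{Rates of convergence}\label{ratesec}

Let $\eps_k:=\sup_{C\in\mc{M}_k}|\Phi(C)-\Phi_k(C)|$. If $C^*\in\mc{M}^*$ and
$P_k(C^*)\in\mc{M}_k$, then every $C\in\mc{M}_k^*$ satisfies
$\Phi_k(C)\le\Phi_k(P_k(C^*))$ and $\check C\subset C$. With \eqref{third}, we
obtain
\begin{equation}\label{residual}
\rho(C)\le\max\{\Phi(P_k(C^*))-\Phi(C^*)+2\eps_k,\ L\eta_k(C),\ \kappa\delta_k^2\}
\quad\forall\,C\in\mc{M}_k^*.
\end{equation}
This holds for any tolerances, and the middle term can be omitted if $m=0$.

We can now state the main result. Its first assertion is the conclusion of the
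main theorem in \cite[Section 3.4]{Rieger:21}, here for the adaptive spaces.

\begin{theorem}\label{main}
If $\eps_k\to0$, then the adaptive scheme satisfies
$\mc{D}(\mc{M}_k^*,\mc{M}^*)\to0$. If, in addition, $\Phi$ is $L$-Lipschitz on
$\mc{K}_R$ and $\eps_k\le L\delta_k^2$, then the following statements hold.
\begin{itemize}
\item[a)] If $m=0$ or $\mc{M}^*$ is a singleton, then
$\rho(C_k)=o(N_k^{-1/(d-1)})$.
\item[b)] In the situation of a), whenever \eqref{growth} holds, we have
\begin{equation}\label{rates}
\rho(C_k)\le\Theta N_k^{-\frac{2q}{(2q-1)(d-1)}},\qquad
\mc{D}(C_k,\mc{M}^*)\le\Theta N_k^{-\frac{2}{(2q-1)(d-1)}}
\end{equation}
for all $k\in\N$, where $\Theta$ depends only on $d$, $R$, $L$ and $\gamma$.
\item[c)] Let $m$ and $\mc{M}^*$ be arbitrary, let \eqref{growth} hold, and let
$\vartheta>0$ solve $\vartheta=\kappa(1+2\sqrt{3L\gamma\vartheta})$. Then the
scheme with the constant tolerances $\eta_k:=\vartheta\delta_k^{2q/(2q-1)}$ is
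well-defined, generates a nested Galerkin sequence and satisfies \eqref{rates}.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $C^*\in\mc{M}^*$. By Lemma \ref{feasible}, estimate \eqref{residual} applies.
We have $P_k(C^*)\to C^*$ by \eqref{first}, and $\eta_k\to0$ uniformly on
$\mc{K}_R$. Hence $\sup_{C\in\mc{M}_k^*}\rho(C)\to0$. As $\rho$ is continuous on
the compact set $\mc{K}_R$ and vanishes only on $\mc{M}^*$, this implies
$\mc{D}(\mc{M}_k^*,\mc{M}^*)\to0$.

\medskip

a) Write $\rho_k:=\rho(C_k)$ and $t_k:=\mc{D}(C_k,\mc{M}^*)\le2R$. We use
\eqref{second} and \eqref{residual} with a set $C^*\in\mc{M}^*$ nearest to
$C_{k-1}$. If $\mc{M}^*$ is a singleton, then
$\dist_H(C_k,C_{k-1})\le t_k+t_{k-1}$, and if $m=0$, the tolerance does not
appear. In both cases,
\begin{equation}\label{recursion}
\rho_k\le3L\kappa^2\delta_k\big(\delta_k+\sqrt{t_{k-1}}+\sqrt{t_k}\big).
\end{equation}
Since $t_k\to0$, we have $\rho_k=o(\delta_k)$, and \eqref{count} gives the claim.

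\medskip

b) Put $p:=2q/(2q-1)\in(1,2]$, so that $p/(2q)=p-1$. Let
\[X_k:=\max\{1,\rho_0/\delta_0^p,\ldots,\rho_k/\delta_k^p\}.\]
By \eqref{growth}, we have $\sqrt{t_i}\le\sqrt{\gamma X_k}\,\delta_i^{p-1}$ for
$0\le i\le k$. Inserting this into \eqref{recursion} for the indices
$1,\ldots,k$ yields
\[X_k\le1+\rho_0+3L\kappa^2\big(1+3\sqrt{\gamma X_k}\big),\quad\text{where}\quad
\rho_0\le3L\kappa^2(1+2\sqrt{2R}).\]
So all $X_k$ are bounded by a number $X$ depending only on $d$, $R$, $L$ and
$\gamma$. Thus
\begin{equation}\label{deltarates}
\rho_k\le X\delta_k^{2q/(2q-1)},\qquad t_k\le\gamma X\delta_k^{2/(2q-1)},
\end{equation}
and \eqref{rates} follows from \eqref{count}.

\medskip

c) We show by induction that for every $k$, there is $C^*\in\mc{M}^*$ with
$\dist_H(P_k(C^*),C^*)\le\vartheta\delta_k^p$. For $k=0$, this follows from
\eqref{first} and $\vartheta\ge\kappa\ge R$. Assume that it holds for $k$. Then
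$P_k(C^*)\in\mc{M}_k$, so $C_k$ exists, and \eqref{residual} gives
$\rho_k\le3L\vartheta\delta_k^p$. By \eqref{growth}, we have
$\sqrt{t_k}\le2\sqrt{3L\gamma\vartheta}\,\delta_{k+1}^{p-1}$. For a set
$\tilde C^*\in\mc{M}^*$ nearest to $C_k$, estimate \eqref{second} yields
\[\dist_H(P_{k+1}(\tilde C^*),\tilde C^*)
\le\kappa\big(1+2\sqrt{3L\gamma\vartheta}\big)\delta_{k+1}^p
=\vartheta\delta_{k+1}^p.\]
This completes the induction and proves \eqref{deltarates} with $X=3L\vartheta$.
The Galerkin property follows from \eqref{first} as before.
\end{proof}

In particular, the scheme approximates the reachable set from Remark \ref{reach}
with Hausdorff error $O(N_k^{-2/(d-1)})$, without any smoothness assumption.

\subsection{Optimality}\label{lowersec}

All examples in this section have $m=0$, $\check C=\{0\}$ and $\hat C=2B^d$, so
that $R=6$. Convexity of functionals refers to Minkowski combinations. We first
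show that adaptivity is necessary for Theorem \ref{main}.

\begin{proposition}
For every fixed sequence of matrices $A_k\in\R^{N_k\times d}$, there is a convex
$1$-Lipschitz functional $\Phi$ satisfying \eqref{growth} with $q=\gamma=1$ such
that for infinitely many $k$, we have
\[\rho(P)\ge\mc{D}(P,\mc{M}^*)\ge\tfrac18c_2N_k^{-1/(d-1)}
\quad\forall\,P\in\mc{G}_{A_k}.\]
\end{proposition}

\begin{proof}
By Lemma \ref{cap}a and the reverse Fatou lemma, some $v\in S^{d-1}$ forms an
angle of at least $c_2N_k^{-1/n}$ with all rows of $A_k$ for infinitely many $k$.
Take $\Phi:=\dist_H(\cdot,C_{v,1})$ and apply Lemma \ref{cap}b.
\end{proof}

We compare our scheme with the following class of methods, which have unlimited
access to the objective on the spaces they select.

\begin{definition}
An adaptive method with budget $N$ is a deterministic rule which, given $\Phi$,
produces finitely many matrices with at most $N$ rows, each a submatrix of the
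next, and then returns a set $C_\Phi\in\Kc$. The first matrix does not depend on
$\Phi$. Every later decision, including the result, depends on $\Phi$ only
through its restriction to $\mc{G}_A$, where $A$ is the current matrix.
\end{definition}

For large $N$, Definition \ref{scheme} gives such a method if we take
$\Phi_k=\Phi$, fix a rule for choosing $C_k$ from $\mc{M}_k^*$, and stop at the
last $k$ with $N_k\le N$. As $N<N_{k+1}\le c\delta_k^{-n}$, estimate
\eqref{deltarates} yields \eqref{rates} with $N$ in place of $N_k$. The final
theorem shows that this is optimal for every $q$.

\begin{theorem}\label{lower}
For every $q\ge1$, there are $L,\bar N,\zeta>0$, depending only on $d$ and $q$,
with the following property. For every adaptive method with budget $N\ge\bar N$,
there is a convex functional $\Phi$, which is $L$-Lipschitz on $\mc{K}_R$ and
satisfies \eqref{growth} with $\gamma=3$, such that
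\[\rho(C_\Phi)\ge\zeta N^{-\frac{2q}{(2q-1)(d-1)}},\qquad
\mc{D}(C_\Phi,\mc{M}^*)\ge\zeta N^{-\frac{2}{(2q-1)(d-1)}}.\]
\end{theorem}

\begin{proof}
The functionals $r(C):=\dist_H(C,B^d)$ and
$\Phi^{(0)}:=\max\{r^q,2r^q-2^{-q}\}$ are convex. The only minimizer of
$\Phi^{(0)}$ is $B^d$, and the growth inequality holds on all of $\Kc$ with
$\gamma=1$. Let $A$ be the last matrix which the method produces for
$\Phi^{(0)}$. We construct a second functional which agrees with $\Phi^{(0)}$ on
$\mc{G}_A$, and whose minimizers are far from $B^d$.

\medskip

\emph{Step 1: An invisible perturbation.} Choose $\delta=2^{-J}$ with
$\frac12N^{-1/n}<\delta\le N^{-1/n}$, and let $A'$ consist of the rows of $A$ and
of $A(B^d,R,\delta)$. We denote these rows by $a_i^T$. By Lemma \ref{cap}a, some
$v\in S^{d-1}$ forms an angle of at least $\theta:=c_3\delta$ with all of them,
where $c_3\in(0,1]$ depends only on $d$. By linear programming duality,
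\[\sigma_{P_{A'}(C)}(v)=\min\Big\{\sum_ip_i\sigma_C(a_i):p\ge0,\ \sum_ip_ia_i=v\Big\}.\]
If $r(C)\le\frac12$, then $\sigma_C(a_i)\ge\frac12$, and the left-hand side is at
most $3\|C\|\le\frac92$ by Theorem \ref{approx}a. So an optimal $p$ satisfies
$\|p\|_1\le9$. In particular,
\[\Xi(C):=\min\Big\{\sum_ip_i\sigma_C(a_i):p\ge0,\ \sum_ip_ia_i=v,\
\|p\|_1\le9\Big\}-\sigma_C(v)\]
is finite on $\Kc$. It is nonnegative, concave and $10$-Lipschitz, and by Theorem
\ref{approx}b,
\begin{equation}\label{Xi}
\Xi(C)=\sigma_{P_{A'}(C)}(v)-\sigma_C(v)\le\kappa\delta\big(\delta+\sqrt{r(C)}\big)
\quad\text{if }r(C)\le\tfrac12.
\end{equation}
We set
\[\omega:=12\kappa/c_3,\quad\phi:=\omega\delta^{1/(2q-1)},\quad
\eps:=\phi^{2q},\quad\beta:=6\omega^{2q-1}/c_3,\]
so that $\theta\le\delta\le\phi/\omega$ and $\beta\phi\theta/2=3\eps$. We choose
$\bar N$ so large that $\phi\le\frac14$, and define
\[G:=\max\big\{r^q-\min\{\beta\Xi,3\eps\},\ 2r^q-2^{-q}\big\},\qquad
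\Phi^{(1)}:=\max\{G,-\eps\}.\]
These functionals are convex. Like $\Phi^{(0)}$, they are Lipschitz on
$\mc{K}_R$ with a constant depending only on $d$ and $q$. Let $P\in\mc{G}_A$. If
$r(P)\le\frac12$, then $\Xi(P)=0$ by the identity in \eqref{Xi}. If
$r(P)\ge\frac12$, then $G(P)$ and $\Phi^{(0)}(P)$ both equal $2r(P)^q-2^{-q}$.
Hence $\Phi^{(1)}=\Phi^{(0)}$ on $\mc{G}_A$, and the method returns the same set
for both functionals.

\medskip

\emph{Step 2: The minimizers.} For $C':=C_{v,\phi}$, we have $r(C')^q\le\eps$,
and Lemma \ref{cap}b gives $\beta\Xi(C')\ge3\eps$. Since $4\eps\le2^{-q}$, it
follows that $G(C')\le-2\eps$. Every $C$ with $G(C)\le-\eps$ satisfies
$r(C)\le\frac12$ and is therefore feasible. So the set of minimizers of
$\Phi^{(1)}$ is $\mc{S}:=\{G\le-\eps\}$. For $C\in\mc{S}$, we have
$\Xi(C)\ge\eps/\beta=2\kappa\delta\phi/\omega$. By \eqref{Xi}, this forces
$\sqrt{r(C)}\ge2\phi/\omega-\delta\ge\phi/\omega$, that is,
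\begin{equation}\label{far}
\dist_H(C,B^d)\ge\delta^{2/(2q-1)}\quad\forall\,C\in\mc{S}.
\end{equation}

\emph{Step 3: Growth.} Let $C\in\Kc\setminus\mc{S}$, and put $e:=G(C)+\eps>0$ and
$s:=e/(e+\eps)$. For the objective $\Phi^{(1)}$, we have $e\le\rho(C)$. By
convexity,
\[G((1-s)C+sC')\le(1-s)(e-\eps)-2s\eps=-\eps.\]
Since $r(C)^q\le e+2\eps$ and $s\le s^{1/q}$, we obtain
\[\mc{D}(C,\mc{S})\le s\big(r(C)+r(C')\big)\le3s(e+\eps)^{1/q}\le3e^{1/q}.\]
Thus both problems satisfy the growth inequality with $\gamma=3$ on all of $\Kc$.

By \eqref{far}, the common result has distance at least
$\frac12\delta^{2/(2q-1)}$ from the minimizers of one of the two problems. This
is the second estimate of the theorem, and the first one follows from the growth
inequality.
\end{proof}

\section{Conclusion}

The order $N^{-1/(d-1)}$ in the Galerkin method of \cite{Rieger:21} is caused by
fixing the normals in advance. With feedback from the discrete minimizers, the
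same spaces achieve the rates \eqref{rates}, and these rates are optimal. Two
groups of questions are not addressed by our results.

\medskip

\emph{Cluster 1: Computational cost.}\\
We count normals and, like \cite{Rieger:21}, assume that the discrete problems
are solved globally. Our constants are large. For which problems can the rates be
attained with a comparable number of arithmetic operations? Does a simple greedy
rule produce normals as in Theorem \ref{approx}?

\medskip

\emph{Cluster 2: Unknown growth.}\\
When there are several minimizers and $m\ge1$, Theorem \ref{main}c uses the
values of $q$ and $\gamma$. Can this information be replaced with an a posteriori
estimate?

\end{document}
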